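\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\def\E{{\sf E}}
\def\P{{\sf P}}
\def\one{{\bf 1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unsupervised Adaptive Crowdsourcing with a Finite Crowd over an Unbounded Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis and Kurve apply one Karger--Oh--Shah weight iteration to each of a series of independent meta-tasks. Under an infinite-crowd approximation, they find that the relative error of the weights stays bounded if a parameter $\lambda$ is at least $1$. We analyze this system for a crowd of $n$ users, at all times and without that approximation. Their conclusion then fails, but an observable rescaling of the weights restores it exactly when $\lambda>1$. The relative error and the error probability have limits, which we identify and which are approached uniformly in time. Without the rescaling, the decisions are just as good for $n^{\Theta(\log n)}$ meta-tasks and afterwards are no better than coin tosses. The constant in this exponent is bounded explicitly, and is determined for sufficiently informative crowds.
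\end{abstract}

\section{Introduction}

A crowdsourcer with a steady supply of work divides each job (meta-task) into Boolean questions and gives every question to several users. No ground truth is available, so users must be weighted by how well they agree with one another. If the same users return, the weights learned on one meta-task can be carried to the next.

Suppose each question goes to $r$ users and each user gets $s$ questions per meta-task. Let $p$ be the probability that a user answers correctly, let $\phi$ be the crowd average of $(2p-1)^2$, and put
\[
\delta:=(r-1)(s-1),\qquad \lambda:=\delta\phi^2 .
\]
Kesidis and Kurve \cite{KK} perform one iteration of the algorithm of Karger, Oh and Shah \cite{KOS} per meta-task. Their main result \cite[Prop.~2]{KK} is that, if $\lambda\geq1$ and $\phi<1$, the relative error of a weight (standard deviation over mean) stays bounded as the number $k$ of meta-tasks grows. The derivation replaces local averages by crowd averages and treats different users' weights as independent, so it describes an infinite crowd. The rigorous analyses for a single meta-task need tree-like neighborhoods, which limits them to $k=O(\log n)$ iterations \cite{KOS,KO,OOSY}.

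Here we determine what happens to a crowd of $n$ users for all $k$:
\begin{itemize}
\item With a deterministic normalization, as in \cite{KK}, the relative error diverges (Proposition \ref{literal}).
\item With a normalization computed from the weights, it is within $O(\rho^k+n^{-1/2})$ of an explicit constant if $\lambda>1$, where $\rho<1$. If $\lambda\leq1$ it is unbounded (Proposition \ref{relerr}). For $\lambda>1$ the error probability converges too, however fast $k$ grows with $n$, and its limit obeys a bound with a larger exponent than that of \cite{KOS} (Corollary \ref{decisions}).
\item The decisions of the original system remain equally accurate for $\exp(\Theta(\log^2n))$ meta-tasks. Its weights then forget their common sign, and the error probability becomes $1/2$. For $r,s\geq3$ and $\phi$ close to $1$, this happens at $\log k\sim s(r-1)\log^2n/\log(1/\phi)$ (Proposition \ref{lifetime}).
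\end{itemize}

Section \ref{model-sec} fixes the model, and Section \ref{one-sec} studies one iteration from arbitrary weights. Section \ref{series-sec} contains the results that are uniform in time, and Section \ref{sign-sec} finds the lifetime of the sign. A numerical example and connections to other work are in Sections \ref{num-sec} and \ref{rel-sec}. Section \ref{sum-sec} summarizes.

\section{Model Background}\label{model-sec}

Fix $r,s\geq2$ with $\delta>1$. Each of the $n$ users owns $s$ \emph{slots}, and the total number of slots $N:=ns$ is a multiple of $r$. Distinct slots of one user are \emph{siblings}. For a slot $e$ of user $a$, let $\theta_e:=2p_a-1$. The reliabilities are arbitrary numbers subject to
\[
\mu:=\frac1N\sum_e\theta_e>0,\qquad \phi=\frac1N\sum_e\theta_e^2<1 .
\]
(Replacing $\theta$ by $-\theta$ leaves the law of the weights unchanged and reverses the decisions.)

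An \emph{assignment} is a partition of the slots into questions of size $r$, none containing two siblings. Write $e\sim f$ if $e\neq f$ lie in the same question. Each meta-task, or \emph{round}, uses an independent, uniformly random assignment. The answer given in slot $e$ to question $i$ is $A_e=z_i\xi_e$. Here $z_i\in\{-1,1\}$ is the truth, and the signs $\xi_e$ have means $\theta_e$ and are independent of each other and of the assignments.

Weights are attached to slots, which is how they pass from one assignment to the next. The iteration of \cite{KK} is then
\begin{equation}\label{iter}
y^{(k)}_e=\sum_{e'\text{ sibling of }e}\ \sum_{f\sim e'}A_{e'}A_f\,y^{(k-1)}_f ,
\end{equation}
a sum of $\delta$ terms formed from the assignment and answers of round $k$. The decision on a question $i$ of that round is
\begin{equation}\label{decide}
\hat z_i=\sgn\sum_{e\in i}A_ey_e^{(k)},
\end{equation}
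with ties settled by a fair coin. Error probabilities refer to a uniformly chosen question. A \emph{standard start} is $y^{(0)}=\one$, or i.i.d.\ ${\rm N}(1,1)$ entries as in \cite{KK,KOS}.

Let $B$ be the adjacency matrix of the sibling relation, let $H_{ef}:=\xi_e\xi_f1\{e\sim f\}$, and let $M:=BH$. Then $y^{(k)}=\Pi_ky^{(0)}$, where $\Pi_k:=M_k\cdots M_1$ has i.i.d.\ factors. Each row and each column of $M$ has exactly $\delta$ nonzero entries, all $\pm1$. Also $B^2=(s-1)I+(s-2)B$ and $H^2=(r-1)I+(r-2)H$. Hence, in the Euclidean norm,
\begin{gather}
\|y\|\leq\|My\|\leq\delta\|y\|,\label{sing}\\
\|My\|^2=\delta\|y\|^2+(s-1)(r-2)\ip{y}{Hy}+(s-2)\ip{y}{HBHy}.\label{square}
\end{gather}
For $y\neq0$, define
\[
X(y):=\frac{\ip\theta y}{\|y\|},\qquad t(y):=\frac{X(y)^2}{N\phi}\in[0,1].
\]
So $t$ is the squared cosine of the angle between the weights and the reliabilities. We write $X_k,t_k$ for the values at $y^{(k)}$. Finally, let
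\[
\kappa_e:=r-2+(r-1)(s-2)\theta_e^2,\qquad\kappa:=r-2+(r-1)(s-2)\phi,\qquad\beta:=\kappa\phi>0 .
\]

Throughout, $N$ is large and logarithms are natural. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They depend on $r,s,\phi,\mu$ and on parameters fixed in a proof, but not on $N$, $k$ or the vectors involved. We treat $\phi$ and $\mu$ as fixed; the estimates are locally uniform in them within the range where each is stated. A standard start has $\ip\theta{y^{(0)}}>0$ and $t_0\geq c$, except with probability $Ce^{-cN}$.

\section{User weights after one iteration}\label{one-sec}

\subsection{Degree-regular assignments}

Let $\P_0,\E_0,\var_0$ refer to a uniform partition in which siblings may share a question. The $\P_0$-probability that no siblings do tends to $e^{-\delta/2}$ \cite{BBK}. Therefore
\begin{equation}\label{transfer}
\E Y\leq C\,\E_0Y\qquad\text{for all }Y\geq0 .
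\end{equation}
In particular, $\var F+(\E F-\E_0F)^2\leq C\var_0F$ for every $F$.

A \emph{link} from $f$ to $f'$ is either a relation $f\sim f'$, or a pair of relations $f\sim e$, $e'\sim f'$ with $e,e'$ siblings. Links index the terms of $H$ and $HBH$, and each slot takes part in at most $C$ of them. Under $\P_0$, one given relation has probability $O(N^{-1})$, and two distinct ones have probability $O(N^{-2})$. Thus, for all $f,f'$, equal or not,
\begin{equation}\label{links}
\E_0\,\#\{\text{links from $f$ to $f'$}\}\leq C/N .
\end{equation}
The \emph{neighborhood} of $f$ consists of the questions, with their signs, of all users who answer the question of $f$. It determines the links from $f$.

\begin{lemma}\label{conc}
Let $F=\sum_fF_f$, where $F_f$ is determined by the neighborhood of $f$ and $|F_f|\leq b_f$ for constants $b_f$. Then $\P(|F-\E_0F|>x\|b\|)\leq Ce^{-cx^2}$ for all $x\geq0$.
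\end{lemma}

\begin{proof}
By (\ref{transfer}) we may work under $\P_0$. Take the slots $f$ in order of decreasing $b_f$. Reveal the neighborhood of each in at most $C$ steps, where a step reveals the question of a specified slot and the signs in it.

Compare two outcomes $Q,Q'$ of a step made for $f$. Their uniform completions can be coupled by exchanging the slots of $Q\setminus Q'$ with those of $Q'\setminus Q$, keeping the same signs outside $Q\cup Q'$. The completions differ in at most $2r$ questions, none revealed earlier. So at most $C$ terms $F_g$ differ, and none of these $g$ precedes $f$. The increment of the Doob martingale of $F$ at this step is therefore at most $Cb_f$ in absolute value. Azuma's inequality completes the proof.
\end{proof}

\begin{lemma}\label{variance}
For $G\in\{H,HBH\}$ and all $g,y$, we have $\var_0\ip g{Gy}\leq C\|g\|^2\|y\|^2/N$.
\end{lemma}

\begin{proof}
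The partition is the image of a fixed one under a uniform permutation $\pi$. The spectral gap of random transpositions \cite{DS} gives
\[
\var F(\pi)\leq\frac1{2N}\sum_{u<v}\E\big(F(\pi)-F((uv)\pi)\big)^2 .
\]
We use this for the partition and the Efron--Stein inequality for the signs. Now $\ip g{Gy}$ is a sum of terms $\pm g_fy_{f'}$ indexed by links. Exchanging $u$ and $v$, or resampling $\xi_u$, affects only the boundedly many links in which these slots take part. The squared change is at most $C\sum g_f^2y_{f'}^2$, summed over those links before and after the change. Hence the variance is at most $C\,\E_0\sum_{\rm links}g_f^2y_{f'}^2$, and (\ref{links}) applies.
\end{proof}

\subsection{Mean and variance from arbitrary weights}

The next lemma holds even if $y$ is concentrated on a few slots. This is what allows an unbounded horizon. For a set $S$ of slots or of users, $y_S$ denotes $y$ with all other entries set to zero.

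\begin{lemma}\label{onestep}
Let $\|y\|=1$, $X=X(y)$ and $t=t(y)$.
\begin{enumerate}
\item[(a)] For all $g$, $\ \E\big(\ip g{Hy}-\frac{r-1}N\ip\theta gX\big)^2\leq C\|g\|^2/N$.
\item[(b)] For a slot $e$ of user $a$,
\[
\E(My)_e=\frac{\delta\theta_eX+O(1)}N,\qquad \E(My)_e^2=\frac\delta N\big(1-\|y_a\|^2+\kappa_e\phi t\big)+O(N^{-3/2}).
\]
\item[(c)] $\|My\|^2=\delta(1+\beta t)+\omega$, where $\E\omega^2\leq C/N$ and $\P(|\omega|>CN^{-1/2}+x\|y\|_\infty)\leq Ce^{-cx^2}$.
\item[(d)] $\ip\theta{My}=\delta\phi X+\zeta$, where $|\E\zeta|\leq CN^{-1/2}$, $\P(|\zeta|>x)\leq Ce^{-cx^2}$ and $\var\zeta\geq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, two slots of different users share a question with probability $(r-1)/(N-s)$. With $\Theta:={\rm diag}(\theta)$, this gives
\begin{equation}\label{meanH}
\E H=\frac{r-1}{N-s}\big(\theta\theta^T-\Theta(B+I)\Theta\big)=\frac{r-1}N\theta\theta^T+O(1/N)
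\end{equation}
in operator norm. Together with Lemma \ref{variance} and $B\theta=(s-1)\theta$, this proves (a), the first part of (b), and the bound on $\E\zeta$.

Expand $(My)_e^2$ into terms $H_{e'f}H_{e''g}y_fy_g$, where $e',e''$ are siblings of $e$. The terms with $f=g$ have $e'=e''$ and contribute $\delta(1-\|y_a\|^2)/(N-s)$ to the mean. Those with $f,g$ siblings contribute $O(N^{-2})$. In the remaining terms, $f$ and $g$ belong to distinct users other than $a$. By symmetry, $\P(f\sim e',g\sim e'')$ is then $(r-1)(r-2)N^{-2}$ if $e'=e''$, and $(r-1)^2N^{-2}$ otherwise, up to a factor $1+O(1/N)$ that does not depend on $f,g$. The sum of $\theta_fy_f\theta_gy_g$ over these pairs is $X^2+O(\sqrt N)$. This proves (b).

Summing (b) over $e$ gives $\E\omega=O(N^{-1/2})$. So (c) follows from (\ref{square}), Lemma \ref{variance}, and Lemma \ref{conc} with $b_f=C|y_f|\|y\|_\infty$. The tail bound in (d) follows from Lemma \ref{conc} with $b_f=C|y_f|$.

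It remains to bound $\var\zeta=(s-1)^2\var\ip\theta{Hy}$ from below. Order the questions, and the slots in each, at random, and group the questions in consecutive pairs. Call a pair $(e_1,\dots,e_r)$, $(f_1,\dots,f_r)$ \emph{free} if its slots have $2r$ distinct owners. This has probability $1-O(1/N)$. Exchanging $e_1$ and $f_1$ in each free pair according to a fair coin preserves the law of the assignment. An exchange changes $\ip\theta{Hy}$ by $\pm\Delta$, where
\[
\Delta=\sum_{j=2}^r(u_1v_j+v_1u_j),\qquad u_j=\xi_{e_j}\theta_{e_j}-\xi_{f_j}\theta_{f_j},\qquad v_j=\xi_{e_j}y_{e_j}-\xi_{f_j}y_{f_j}.
\]
Conditioning on everything but the coins gives $\var\ip\theta{Hy}\geq cN\,\E[\Delta^2\mid\text{free}]$. If the $2r$ slots were i.i.d.\ uniform, the pairs $(u_j,v_j)$ would be i.i.d.\ and centered, and
\[
\E\Delta^2\geq2(r-1)\,\E u_1^2\,\E v_1^2\geq8(r-1)\phi(1-\phi)^2/N .
\]
The slots of a free pair have this law conditioned on distinct owners. Since $\Delta^2\leq C\sum_j(y_{e_j}^2+y_{f_j}^2)$, the excluded event contributes only $O(N^{-2})$.
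\end{proof}

Part (a) with $g=\one$ and $g=\theta$, and Chebyshev's inequality, show that if $t(y)\geq c$ then
\begin{equation}\label{signs}
\P\big(\sgn\ip\one{My}=\sgn\ip\theta{My}=\sgn\ip\theta y\big)\geq1-C/N .
\end{equation}

\subsection{Discussion: How to normalize}

In \cite{KK} the weights are divided by $\delta$ in each round. No deterministic factor changes the relative error, and for a finite crowd that error diverges.

\begin{proposition}\label{literal}
From a standard start, for every $k$ there is a slot $e$ with $\theta_e\neq0$ and $\E(y_e^{(k)})^2\geq c\,e^{ck/N}(\E y_e^{(k)})^2$.
\end{proposition}

\begin{proof}
By (\ref{meanH}), $\E M=(s-1)\E H$ is symmetric and within $O(1/N)$ of $\delta\theta\theta^T/N$. Its top eigenvalue is thus $m:=\|\E M\|$. The corresponding unit eigenvector $\ell$ is within $O(1/N)$ of $\theta/\|\theta\|$ and vanishes where $\theta$ does. By Lemma \ref{onestep}(d), $\var\ip\ell{My}\geq c\|y\|^2/N\geq c\ip\ell y^2/N$. Hence
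\[
\sum_{e:\theta_e\neq0}\E(y^{(k)}_e)^2\geq\E\ip\ell{y^{(k)}}^2\geq cN(m^2+c/N)^k,
\]
whereas $\|\E y^{(k)}\|^2\leq Nm^{2k}$.
\end{proof}

We therefore consider the \emph{rescaled weights}
\begin{equation}\label{rescaled}
\check y^{(k)}:=\frac{\sigma_{k-1}}{\|y^{(k-1)}\|}\,y^{(k)},
\end{equation}
where $\sigma_k:=1$ if $\ip\one{y^{(k)}}\geq0$, and $\sigma_k:=-1$ otherwise. They are computed from the answers alone. Only the sign $\sigma_{k-1}$ affects the decisions.

\section{An unbounded series of meta-tasks}\label{series-sec}

Let $t=t(y)$, $X=X(y)$, $t'=t(My)$ and $X'=X(My)$. With $x:=\sqrt\lambda X$ and $\tilde\zeta:=\zeta/\sqrt\delta$, Lemma \ref{onestep} gives
\begin{equation}\label{Xrec}
N\phi\,t'=X'^2=\frac{(x+\tilde\zeta)^2}{1+\beta t+\omega/\delta}.
\end{equation}
The denominator lies in $[1/\delta,\delta]$ by (\ref{sing}). So, for $\psi(t):=\lambda t/(1+\beta t)$, the moment bounds on $\zeta$ and $\omega$ yield
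\begin{equation}\label{approx}
\E(t'-\psi(t))^2\leq C/N,\qquad \E t'\leq\psi(t)+Ct/\sqrt N+C/N .
\end{equation}
If $\lambda>1$, then $\psi$ has the fixed point
\[
t_*:=(\lambda-1)/\beta .
\]
It is less than $1$ because $\beta-\lambda+1=(1-\phi)(1+(r-1)\phi)$. The other fixed point is $0$, and the next lemma shows that the noise drives the weights away from it.

\begin{lemma}\label{drift}
Let $\lambda>1$. There is a constant $K\geq1$ such that $V(t):=(t-t_*)^2/(t+K/(N\phi))$ satisfies $\E V(t')\leq\rho V(t)+C/N$ for every $y\neq0$.
\end{lemma}

\begin{proof}
Note that $V\leq N$. We first choose $K$. Put $h:=(2x\tilde\zeta+\tilde\zeta^2)/(K+x^2)$ and
\[
R:=\frac{K+x^2}{K+(x+\tilde\zeta)^2}=\frac1{1+h}=1-h+h^2R .
\]
Since $R\leq2+2\tilde\zeta^2$, Lemma \ref{onestep}(d) gives
\[
\E R\leq1-\frac c{K+x^2}+\frac{C(1+x^2)}{(K+x^2)^2}+O(N^{-1/2}),
\]
with $c,C$ independent of $K$. Choose $c_1\in(0,1)$ small and then $K$ large. If $x^2\leq c_1K$, then $\E R\leq1-c/(4K)+o(1)$, and $X^2\leq x^2$. If $x^2>c_1K$, then $\E R\leq1+C/K+o(1)$, while $(K+X^2)/(K+x^2)\leq(1+c_1/\lambda)/(1+c_1)<1$. In both cases, for some $c_2>0$,
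\begin{equation}\label{repel}
\frac{K+X^2}{K+x^2}\,\E R\leq1-c_2 .
\end{equation}

Let $t_\circ$ be a small constant, and suppose $t\leq t_\circ$. By (\ref{Xrec}), $t'\leq2t_*$ except with probability $Ce^{-cN}$. Also
\[
\frac1{K+X'^2}\leq\frac{(1+\beta t_\circ+|\omega|)R}{K+x^2},
\]
and $\E|\omega|R=o(1)$. Since $V(t)=N\phi(t-t_*)^2/(K+X^2)$, we get from (\ref{repel}) that
\[
\E V(t')\leq\frac{(1-c_2)(1+\beta t_\circ)+o(1)}{(1-t_\circ/t_*)^2}\,V(t)+C/N .
\]
Fix $t_\circ$ so that the factor is below $1$.

Now suppose $t>t_\circ$. Then $\psi(t)\geq c$, and $t'\geq c$ except with probability $Ce^{-cN}$. As $\sqrt V$ is $C$-Lipschitz on $[c,1]$, (\ref{approx}) gives $\E V(t')\leq(\sqrt{V(\psi(t))}+C/\sqrt N)^2+C/N$. Finally, $\psi(t)-t_*=(t-t_*)/(1+\beta t)$, so
\[
V(\psi(t))\leq\frac{(t-t_*)^2}{\lambda t}\leq\frac{1+o(1)}\lambda V(t).\qedhere
\]
\end{proof}

\begin{proposition}\label{overlap}
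For every $y^{(0)}\neq0$ and every $k\geq1$,
\begin{align*}
\E(t_k-t_*)^2&\leq\frac{C\rho^k}{t_0+1/N}+\frac CN&&\text{if }\lambda>1,\\
\E t_k&\leq C(k^{-1}+N^{-1/2})&&\text{if }\lambda\leq1 .
\end{align*}
\end{proposition}

\begin{proof}
For $\lambda>1$, iterating Lemma \ref{drift} gives
\begin{equation}\label{Vk}
\E V(t_k)\leq\rho^kV(t_0)+C/N,
\end{equation}
and $(t-t_*)^2/2\leq V(t)\leq1/(t+1/N)$.

For $\lambda\leq1$ we have $\psi(t)\leq t-2ct^2$ with some $c\in(0,1/2]$. By (\ref{approx}) and Jensen's inequality, $\E t_{k+1}\leq\E t_k-c(\E t_k)^2+C/N$. The right side is increasing in $\E t_k\in[0,1]$. So $d_k:=(\E t_k-\sqrt{C/(cN)})^+$ satisfies $d_{k+1}\leq d_k-cd_k^2$, whence $d_k\leq1/(ck)$.
\end{proof}

We can now give the finite-crowd form of \cite[Prop.~2]{KK}.

\begin{proposition}\label{relerr}
Take a standard start and a slot with a fixed value $\theta_e\neq0$. If $\lambda>1$, then for all $k\geq C$,
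\[
\frac{\var\check y_e^{(k)}}{(\E\check y_e^{(k)})^2}=\frac1{\delta\theta_e^2}\Big(\frac\kappa{\lambda-1}+r-2-(r-1)\theta_e^2\Big)+O(\rho^k+N^{-1/2}).
\]
If $\lambda\leq1$, the left side tends to infinity as $\min(k,N)\to\infty$.
\end{proposition}

\begin{proof}
Let $a$ own $e$. For $k\geq2$, Lemma \ref{onestep}(b) and (\ref{sing}) give $\E(\|y_a^{(k-1)}\|^2/\|y^{(k-1)}\|^2)\leq C/N$. A second use of Lemma \ref{onestep}(b) gives
\begin{align*}
\sqrt N\,\E\check y_e^{(k)}&=\delta\theta_e\,\E(\sigma_{k-1}X_{k-1})/\sqrt N+O(N^{-1/2}),\\
N\,\E(\check y_e^{(k)})^2&=\delta(1+\kappa_e\phi\,\E t_{k-1})+O(N^{-1/2}).
\end{align*}
If $\lambda\leq1$, the first line tends to $0$ by Proposition \ref{overlap}, and the second is at least $\delta-o(1)$.

If $\lambda>1$, then $t_{k-2}\geq t_*/2$ except with probability $C(\rho^k+1/N)$. By (\ref{signs}), the same bound on the exceptional probability holds for $\sigma_{k-1}X_{k-1}=\sqrt{N\phi t_{k-1}}$. The two lines are therefore $\delta\theta_e\sqrt{\phi t_*}$ and $\delta(1+\kappa_e\phi t_*)$, up to $O(\rho^k+N^{-1/2})$. Substitute $\phi t_*=(\lambda-1)/\kappa$.
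\end{proof}

For the decisions, suppose the empirical law of the $\theta_e$ converges weakly as $N\to\infty$. Draw $\vartheta$ from the limit and, given $\vartheta$, i.i.d.\ signs $\xi_0,\dots,\xi_{s-1}$ with mean $\vartheta$. Let $\mathcal T$ map a law with mean $1$ and finite variance to the law of
\begin{equation}\label{rde}
\frac1{\delta\phi}\sum_{j=1}^{s-1}\sum_{b=1}^{r-1}\xi_0\xi_jZ_{jb},
\end{equation}
where the $Z_{jb}$ are i.i.d.\ with the given law and independent of the signs. This is the density evolution of \cite{KOS}, normalized to preserve the mean. Coupling the $Z_{jb}$ shows that $\mathcal T$ contracts the Wasserstein distance $W_2$ by the factor $\lambda^{-1/2}$, as in \cite{Rosler}. So for $\lambda>1$ it has a unique fixed point. Let $Z_1,\dots,Z_r$ be i.i.d.\ with that law.

\begin{corollary}\label{decisions}
Let $\lambda>1$, take a standard start, and use $\check y^{(k)}$ in (\ref{decide}). As $\min(k,N)\to\infty$, the error probability tends to
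\[
\P(Z_1+\dots+Z_r<0)\ \leq\ \exp\Big(-\frac{r\phi}{2\varsigma^2}\Big),\qquad\varsigma^2:=\frac13+\Big(1+\frac{1-\phi}{(s-1)\phi}\Big)\frac\lambda{\lambda-1}.
\]
\end{corollary}

The limiting bound of \cite{KOS} has the larger quantity $\big(3+\frac1{(s-1)\phi}\big)\frac\lambda{\lambda-1}$ in place of $\varsigma^2$.

\begin{proof}
Fix $l\geq2$ and let $y=y^{(k-l)}$. By Proposition \ref{overlap} and (\ref{signs}), with probability tending to $1$ we have $t(y)\geq t_*/2$ and $\sigma_{k-1}=\sgn\ip\theta y$. Whether the decision is correct is then determined by the sign of
\[
Y:=\frac N{(\delta\phi)^l\ip\theta y}\sum_{e\in i}\xi_ey_e^{(k)} .
\]
Condition on such a $y$, and expand $Y$ through $l$ rounds of (\ref{iter}), listing terms in random order. Boundedly many users are met. By (\ref{transfer}) they are distinct except with probability $O(1/N)$. Given that they are distinct, symmetry shows that the slots through which they are reached form a uniform tuple with distinct owners.

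So $Y$ is within $O(1/N)$, in total variation, of a sum of $r$ independent variables with law $\mathcal T_N^l\nu_y$. Here $\mathcal T_N$ is $\mathcal T$ with the empirical law of $\theta$, and $\nu_y$ is the law of $N\xi_fy_f/\ip\theta y$ for a uniform slot $f$. The law $\nu_y$ has mean $1$ and second moment $1/(\phi t(y))\leq C$. If $\nu_1$ is the point mass at $1$, it follows that $W_2(\mathcal T_N^l\nu_y,\mathcal T_N^l\nu_1)\leq C\lambda^{-l/2}$. Letting $\min(k,N)\to\infty$ and then $l\to\infty$ shows that $Y$ converges in law to $Z_1+\dots+Z_r$.

Let $G:=\frac1{s-1}\sum_{j\geq1}\xi_0\xi_j\in[-1,1]$. It has mean $\phi$ and second moment $v:=\phi+\frac{1-\phi}{s-1}$. We check that the fixed point has no atoms. Suppose its largest atom has mass $m>0$. Conditioning in (\ref{rde}) on the signs and on all but two of the $Z_{jb}$ gives $\P(\pm Z_1\pm Z_2=x)\geq m$ for some signs and some $x$. Only finitely many atoms have mass $m$, so $Z_2$ has finite support. A sum of two or more nondegenerate, finitely supported, independent variables takes more values than each summand. The support must thus be $\{1\}$. This forces $G=\phi$ a.s., contradicting $v>\phi^2$. The error probabilities therefore converge as stated.

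For the bound, let $J(x):=e^{|x|}-1-|x|$ and $\bar v:=v\lambda/(\lambda-1)$. Suppose $\log\E e^{x\phi(Z-1)}\leq\bar vJ(x)$ for all $x$, as holds under $\nu_1$. If $Z'$ denotes (\ref{rde}), then
\[
\phi(Z'-1)=G-\phi+\frac1{\delta\phi}\sum_{j,b}\xi_0\xi_j\,\phi(Z_{jb}-1).
\]
We have $\log\E e^{x(G-\phi)}\leq vJ(x)$, and $J(x/u)\leq J(x)/u^2$ for $u\geq1$. Conditioning on the signs gives $\log\E e^{x\phi(Z'-1)}\leq(v+\bar v/\lambda)J(x)=\bar vJ(x)$. By induction and Fatou's lemma, the fixed point obeys the same inequality. Chernoff's bound and Bernstein's estimate $\sup_{x>0}(x\phi-\bar vJ(x))\geq\phi^2/(2\bar v+2\phi/3)$ finish the proof.
\end{proof}

\section{Lifetime of the sign of the weights}\label{sign-sec}

Assume $\lambda>1$ in this section. The original and rescaled decisions differ only through $\sigma_{k-1}$, so we study
\[
\tau:=\min\{k:\ip\theta{y^{(k)}}\leq0\}.
\]
The mechanism is as follows. The weights typically grow by $\delta\phi$ per round, but those of a few users who keep sharing questions can grow by up to $\delta$. Such a coincidence has polynomially small probability per round, and it must last for order $\log N$ rounds to overturn the crowd. Define
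\[
\gamma_-:=\min_{j\in\mathbb Z,\ \delta\phi<j\leq\delta}\ \frac{j-1}{\log(j/(\delta\phi))},\qquad\gamma_+:=\frac{s(r-1)}{\log(1/\phi)} .
\]
If $\phi\geq e^{-1+1/\delta}$, the ratio decreases in $j$, and $\gamma_-=(\delta-1)/\log(1/\phi)$.

\subsection{Persistence}

Let $K:=\lceil\log^7N\rceil$ in this subsection. For a set $S$ of $K$ slots, let $\Lambda_q(S)$ be the $\ell^q\to\ell^q$ norm of the submatrix of $M$ with columns in $S$. Call $\gamma>0$ \emph{admissible} if, for some fixed $q\geq2$ and all such $S$,
\begin{equation}\label{admissible}
\E\big(\Lambda_q(S)/(\delta\phi)\big)^{\gamma\log N}\leq N^{-c}.
\end{equation}

\begin{lemma}\label{collisions}
Every $\gamma\in(0,\gamma_-)$ is admissible. If $r,s\geq3$, there is $\phi_0=\phi_0(r,s)<1$ such that every $\gamma\in(0,\gamma_+)$ is admissible when $\phi>\phi_0$.
\end{lemma}

\begin{proof}
Mark the owners of $S$. For each slot of $S$ whose question is not yet known, draw the other members of that question one at a time, marking their owners. A draw whose owner is already marked is a \emph{collision}. By (\ref{transfer}), the number $\chi$ of collisions satisfies, for fixed $j$,
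\[
\P(\chi\geq j)\leq C(CK^2/N)^j=N^{-j+o(1)}.
\]
Suppose a row of $M$, belonging to user $a$, is nonzero at $j$ slots of $S$. These slots lie in questions of $a$. Each of them is a collision unless its question was started from it. In that case a slot of $a$ was drawn for the question, and such a draw is a collision on all but at most one occasion. So these questions contain at least $j-1$ collisions.

H\"older's inequality now gives $\Lambda_q(S)\leq\min(\chi+1,\delta)\,\delta^{1/q}$. The left side of (\ref{admissible}) is thus at most
\[
\sum_{j=1}^\delta N^{\,1-j+\gamma\log(j/(\delta\phi))+(\gamma/q)\log\delta+o(1)} .
\]
Since $\delta\phi>1$, all the exponents are negative if $\gamma<\gamma_-$ and $q$ is large.

Next let $r,s\geq3$ and suppose $\chi<s(r-1)$. Join two columns in $S$ if they are nonzero in a common row. Then $\Lambda_2(S)$ is the largest of the norms of the connected components. By the count above, one of any two joined columns lies in a question with a collision. Degrees are bounded, so components have bounded size. The absolute values of the entries of a component therefore form one of finitely many matrices $W$, up to permutations and zero rows.

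We claim that $\|W\|<\delta$. The matrix $W^TW$ is irreducible with row sums at most $\delta^2$. If $\|W\|=\delta$, the Perron--Frobenius theorem makes all these sums equal to $\delta^2$. Then every row of $M$ that meets the component has its whole support there. As $r\geq3$, any two slots of a question lie in a common row, so the component is a union of questions. As $s\geq3$, any two questions of a user meet a common row, so the component contains all $s$ questions of some user. These questions lie in $S$, which gives $\chi\geq s(r-1)$, a contradiction.

Hence $\Lambda_2(S)\leq\delta\phi_0$ for some $\phi_0<1$ whenever $\chi<s(r-1)$, and $\Lambda_2(S)\leq\delta$ always. For $q=2$, the left side of (\ref{admissible}) is at most $N^{\gamma\log(\phi_0/\phi)}+N^{-s(r-1)+\gamma\log(1/\phi)+o(1)}$.
\end{proof}

\begin{lemma}\label{persist}
If $\gamma$ is admissible and $\epsilon>0$, then from a standard start $\P(\log\tau\leq(\gamma-\epsilon)\log^2N)\to0$.
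\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/10)$, and let $D:=\lceil\log N\rceil$ and $\alpha_i:=\min\{1,(KD/i)^{1-\eta}\}$. With $q$ as in (\ref{admissible}), define the Lorentz norm
\[
\|w\|_*^q:=\sum_i\alpha_i|w|_{(i)}^q,\qquad|w|_{(1)}\geq|w|_{(2)}\geq\cdots .
\]
It satisfies $\|w\|_\infty\leq\|w\|_*\leq\min\{\|w\|,N^\eta\|w\|_\infty\}$, and its $q$th power is subadditive over disjoint supports. By K\"onig's theorem, $M$ is a sum of $\delta$ signed permutation matrices, so $\|Mw\|_*\leq\delta\|w\|_*$.

Normalize the weights as $w:=Ny/\ip\theta y$, and put
\[
\Phi:=\max\{\|w\|_*,\ N^{3\eta-1/2}\|w\|\}.
\]
Call $w$ \emph{safe} if $\|w\|\leq N^{1-\eta}$ and $\Phi\leq N^{1-2\eta}$. We consider one round from a safe $w$, and mark the new quantities with primes.

\emph{Good rounds.} Number the slots in order of decreasing $|w_f|$. Let $S$ be the first $K$ slots and $\bar S$ the first $\lceil N^{1-2\eta}\rceil$. Call $f\in\bar S\setminus S$ \emph{crowded} if it is linked to another slot of $\bar S$. With $\zeta,\omega$ defined for $w/\|w\|$, call the round \emph{good} if
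\begin{itemize}
\item $|\zeta|\leq\log^2N$ and $|\omega|\leq CN^{-1/2}+\log^2N\,\|w\|_\infty/\|w\|$, and
\item for every $i$, at most $i/D$ of the first $i$ slots are crowded.
\end{itemize}
By (\ref{links}), the last count has $\E_0$-mean at most $CiN^{-2\eta}$. It vanishes for $i\leq K$, and $\sqrt i\log^2N=o(i/D)$ for $i>K$. So Lemmas \ref{conc} and \ref{onestep} show that the round is good except with probability $Ce^{-c\log^4N}$. Assume it is good.

\emph{The Euclidean norm.} We have $\ip\theta{Mw}=\delta\phi N+\zeta\|w\|=(1+o(1))\delta\phi N$. The sign is thus preserved, and $w'=(1+o(1))Mw/(\delta\phi)$. From $\|Mw\|^2=(\delta+\omega)\|w\|^2+\delta\kappa N$ we get
\begin{equation}\label{l2}
\|w'\|\leq(\lambda^{-1/2}+o(1))\|w\|+C\sqrt N+C\Phi\log^2N .
\end{equation}
In particular, $\|w'\|\leq N^{1-\eta}$.

\emph{The Lorentz norm.} Write $w=w_S+v+u+w_{\bar S^c}$, where $u$ is the crowded part and $v$ is the rest of $w_{\bar S\setminus S}$. Entries outside $\bar S$ are at most $N^{\eta-1/2}\|w\|\leq N^{-2\eta}\Phi$ in absolute value, so $\|w_{\bar S^c}\|_*\leq N^{-\eta}\Phi$. The $j$th crowded slot has number at least $jD$, and $\alpha_j\leq D^{1-\eta}\alpha_{jD}$. Therefore
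\[
\|u\|_*^q\leq D^{-\eta}\sum_jD\alpha_{jD}|w|_{(jD)}^q\leq D^{-\eta}\Phi^q .
\]
A slot in the support of $v$ shares no row of $M$ with another slot of $\bar S$. Up to signs and order, $Mv$ thus consists of $\delta$ disjoint copies of $v$, and its support is disjoint from that of $Mw_S$. Let $\Lambda:=\Lambda_q(S)$. Since $\Lambda^q\geq\delta$ and $\alpha_i\leq(1+1/D)\alpha_{i+K}$,
\[
\|M(w_S+v)\|_*^q\leq\Lambda^q\sum_{i\leq K}|w|_{(i)}^q+\delta\sum_i\alpha_i|w|_{(i+K)}^q\leq(1+1/D)\Lambda^q\|w\|_*^q .
\]
Combining these bounds with (\ref{l2}) gives
\[
\Phi'\leq\max\big\{\rho\Phi,\ CN^{3\eta},\ (1+o(1))\Lambda\Phi/(\delta\phi)\big\}.
\]

\emph{Iteration.} Let $m:=\gamma\log N$. By (\ref{admissible}), $\E[\Phi'^m;\text{good}]\leq\frac12\Phi^m+(CN^{3\eta})^m$. We may condition on a start with $\ip\theta{y^{(0)}}>0$ and $t_0\geq c$. It is safe and has $\Phi_0\leq C\sqrt N$. Let $\mathcal A_k$ be the event that the first $k$ rounds all begin from safe weights and are good. By induction,
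\[
\E[\Phi_k^m;\mathcal A_k]\leq2^{-k}(C\sqrt N)^m+2(CN^{3\eta})^m .
\]
On $\mathcal A_k$ we have $\tau>k$, and the $k$th weights are safe unless $\Phi_k>N^{1-2\eta}$. Markov's inequality gives
\[
\P(\tau\leq T)\leq CTe^{-c\log^4N}+2N^{-(1-2\eta)m}\big((C\sqrt N)^m+T(CN^{3\eta})^m\big).
\]
This tends to $0$ for $T=N^{(1-6\eta)m}$, and $\eta$ can be taken arbitrarily small.
\end{proof}

\subsection{Forgetting}

We first show that a small perturbation is unlikely to alter a given later decision, however distant. Put $[v]^2:=\|v\|^2+\ip\theta v^2$.

\begin{lemma}\label{growth}
For $k\leq N$,
\[
\E[\Pi_kv]^2\leq C(\delta\phi)^{2k}[v]^2,\qquad\E\|\Pi_kv\|^2\leq C(\delta\phi)^{2k}(\rho^k+1/N)[v]^2 .
\]
\end{lemma}

\begin{proof}
Let $a_k$ and $b_k$ be $\E\ip\theta{\Pi_kv}^2$ and $\E\|\Pi_kv\|^2$, each divided by $(\delta\phi)^{2k}$. Lemma \ref{onestep} gives $a_{k+1}\leq a_k+Cb_k$ and $b_{k+1}\leq\rho b_k+Ca_k/N$. So $a_k+Cb_k/(1-\rho)$ grows by at most a factor $1+O(1/N)$ per round. This is the first claim. Inserting it in the recursion for $b_k$ gives the second.
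\end{proof}

\begin{lemma}\label{stable}
Fix $\epsilon>0$. Uniformly over $k\geq C\log N$, vectors $d\neq0$, unit vectors $u$, and $v$ with $[v]\leq N^{-\epsilon}$,
\[
\P\big(\sgn\ip d{\Pi_k(u+v)}\neq\sgn\ip d{\Pi_ku}\big)\to0 .
\]
\end{lemma}

\begin{proof}
Choose $L=O(\log N)$ with $\rho^L\leq N^{-2}$ for the values of $\rho$ in (\ref{Vk}) and Lemma \ref{growth}. Let $k\geq2L+1$ and $l:=\lceil\sqrt{\log N}\rceil$. For the iteration started at $u$, (\ref{Vk}) and Markov's inequality give
\[
\P(|X_j|\leq\log^3N)\leq C(\rho^j+N^{-2})\log^6N .
\]
So with probability $1-o(1)$, for all $l\leq j\leq L$, we have $|X_j|>\log^3N$, and $|\zeta|\leq\log N$ in the next round. Then $|\ip\theta{\Pi_lu}|\geq1$ by (\ref{sing}), and each further round multiplies this quantity by at least $\delta\phi(1-\log^{-2}N)$. Hence $\|\Pi_Lu\|\geq(\delta\phi)^LN^{-1/2-o(1)}$. Lemma \ref{growth} now shows that, with probability $1-o(1)$,
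\begin{equation}\label{small}
\|\Pi_Lv\|\leq N^{-\epsilon/2}\|\Pi_Lu\| .
\end{equation}

Since $BM^T=MB$, for all $y$ we have
\[
\ip d{\Pi_ky}=\ip g{H_{L+1}\Pi_Ly},\qquad g:=M_{L+2}M_{L+3}\cdots M_kBd .
\]
The vector $g$ is produced by the same iteration, started at $Bd\neq0$, with the rounds taken in reverse order. By Proposition \ref{overlap}, both $t(g)$ and $t(\Pi_Lu)$ exceed $t_*/2$ with probability $1-o(1)$. The matrix $H_{L+1}$ is independent of both vectors. So Lemma \ref{onestep}(a) gives $|\ip d{\Pi_ku}|\geq c\|g\|\|\Pi_Lu\|$ with probability $1-o(1)$. On the other hand, $|\ip d{\Pi_kv}|\leq(r-1)\|g\|\|\Pi_Lv\|$, which is smaller by (\ref{small}).
\end{proof}

\begin{lemma}\label{forget}
Fix $\epsilon>0$. Uniformly over $d,y\neq0$ and $k$ with $\log k\geq(1+2\epsilon)\gamma_+\log^2N$, we have $\E\sgn\ip d{\Pi_ky}\to0$.
\end{lemma}

\begin{proof}
We construct two events that lead to nearly opposite weights.

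\emph{A seed.} Call a user \emph{noisy} if $(2p_a-1)^2\leq(1+\phi)/2$. A positive fraction of users are noisy. By Lemma \ref{onestep}(b), their slots carry expected squared norm at least $c\|y\|^2$ after one round. By (\ref{sing}), with probability at least $c$ they carry a fixed fraction of $\|My\|^2$. Suppose this happens, and rename $My/\|My\|$ as $y$. There is then a set $U$ of $r$ noisy users with $\|y_U\|\geq cN^{-1/2}$.

\emph{An isolated group.} Arrange the slots of $U$ in $s$ questions, the $j$th consisting of the $j$th slots of all $r$ users. With all signs $+1$, the iteration acts on these slots as $W_0=(\one\one^T-I_r)\otimes(\one\one^T-I_s)$. Let $W_1$ be the corresponding matrix when the first user's first two slots trade places, and let $W:=W_1^2W_0^2/\delta^4$. This matrix is doubly stochastic.

If $r\geq3$, all entries of $W$ are positive. For $s\geq3$ this is already true of $W_0^2$. For $s=2$, each $W_i^2$ is positive within the questions of its arrangement, and every question of one arrangement meets every question of the other. If $r=2$, then $s\geq3$, and $W$ is block diagonal with one positive block per user. In all cases $\|W^l-E\|\leq C\rho^l$. Here $E$ is the orthogonal projection on constant vectors if $r\geq3$, and on vectors constant on each user if $r=2$.

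Let $W_\xi$ be the matrix of the first arrangement with signs $\xi$. We claim that there are sign patterns $\xi^\pm$ and a unit vector $u$ such that
\begin{equation}\label{seed}
EW_{\xi^\pm}y_U=\pm m_\pm u,\qquad m_\pm\geq c\|y_U\| .
\end{equation}
Let $r\geq3$. Summing over unordered pairs, $\ip\one{W_\xi y_U}=(s-1)\sum_{e\sim f}\xi_e\xi_f(y_e+y_f)$. Over the $2^{rs}$ patterns, this has mean $0$ and mean square at least $\sum_{e\sim f}(y_e+y_f)^2\geq(r-2)\|y_U\|^2$. So it takes values of both signs with modulus at least $c\|y_U\|$, as required. If $r=2$, choose $\xi^+$ so that $H$ passes on the absolute values of the weights of the user with the larger norm. Obtain $\xi^-$ by reversing all signs of one user, which negates $W_\xi$.

\emph{Amplification.} Let $l:=\lceil(1+\epsilon)\log N/(4\log(1/\phi))\rceil$. Let $\mathcal E_\pm$ be the event that the next $4l+1$ rounds have, on $U$, the arrangements and signs that produce $\delta^{4l}W^lW_{\xi^\pm}$. In one round, $s$ prescribed questions occur with $\P_0$-probability at least $cN^{-s(r-1)}$. Given that they do, the other slots form a valid assignment with probability at least $c$. The prescribed signs have probability at least $c$, since the users are noisy. So the disjoint events $\mathcal E_\pm$ each have probability at least
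\[
(cN^{-s(r-1)})^{4l+1}=\exp\big(-(1+\epsilon+o(1))\gamma_+\log^2N\big).
\]

Given $\mathcal E_\pm$, the other $n-r$ users run the iteration among themselves, with parameter $\phi+O(1/N)$. Write the final weights as $\delta^{4l}m_\pm(\pm u+v)$. By (\ref{seed}), $[v_U]\leq C\rho^l$. By Lemma \ref{growth} for the smaller crowd, together with $[y_{U^c}]^2\leq2N$ and $m_\pm^2\geq c/N$,
\[
\E\big([v_{U^c}]^2\mid\mathcal E_\pm\big)\leq CN^2\phi^{8l}\leq CN^{-2\epsilon}.
\]
Thus $[v]\leq N^{-c}$ with conditional probability $1-o(1)$.

\emph{Cancellation.} Fix $d$, and let $h_k(y):=\E\sgn\ip d{\Pi_ky}$ and $\Delta_k:=\sup_{y\neq0}|h_k(y)|$. The function $h_k$ is odd and invariant under positive scaling, and $h_{k+j}(y)=\E h_k(\Pi_jy)$. In particular $\Delta_k$ is nonincreasing. For $k\geq C\log N$, Lemma \ref{stable} shows that the mean of $h_k$ at the final weights, given $\mathcal E_\pm$, is $\pm h_k(u)+o(1)$. Equal amounts of probability taken from the two events therefore cancel, up to $o(1)$. Hence
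\[
\Delta_{k+4l+2}\leq(1-\pi_N)\Delta_k+\pi_N\,o(1),\qquad\pi_N=\exp\big(-(1+\epsilon+o(1))\gamma_+\log^2N\big),
\]
with the $o(1)$ terms uniform in $k$ and $d$. Iterating this inequality proves the lemma.
\end{proof}

\subsection{The lifetime}

\begin{proposition}\label{lifetime}
Let $\lambda>1$ and $\epsilon>0$, and run (\ref{iter}) and (\ref{decide}) from a standard start. As $n\to\infty$:
\begin{enumerate}
\item[(i)] With probability tending to $1$, $\ \gamma_--\epsilon\leq\log\tau/\log^2n\leq\gamma_++\epsilon$.
\item[(ii)] If $k\to\infty$ and $\log k\leq(\gamma_--\epsilon)\log^2n$, the decisions of round $k$ coincide with those of Corollary \ref{decisions} with probability tending to $1$.
\item[(iii)] If $\log k\geq(\gamma_++\epsilon)\log^2n$, the error probability in round $k$ tends to $1/2$.
\end{enumerate}
If $r,s\geq3$ and $\phi>\phi_0(r,s)$, then $\gamma_-$ may be replaced by $\gamma_+$, so that
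\[
\frac{\log\tau}{\log^2n}\to\frac{s(r-1)}{\log(1/\phi)}\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Note that $\log N\sim\log n$. The lower bounds on $\tau$ follow from Lemmas \ref{collisions} and \ref{persist}. For the upper bound, let $k=\lceil\exp((\gamma_++\epsilon/2)\log^2N)\rceil$. By Lemma \ref{forget} with $d=\theta$, we have $\P(\ip\theta{\Pi_ky}\leq0)\geq1/3$ for every $y\neq0$. Hence $\P(\tau>Nk)\leq(2/3)^N$.

In (ii), $\tau>k$ with probability tending to $1$. Proposition \ref{overlap} and (\ref{signs}) then give $\P(\sigma_{k-1}=1)\to1$.

For (iii), write $\sum_{e\in i}\xi_ey_e^{(k)}=\ip d{\Pi_{k-1}y^{(0)}}$. The vector $d$ depends only on round $k$ and the chosen question, and it is nonzero because $M_k$ is invertible. Apply Lemma \ref{forget} conditionally on $d$ and $y^{(0)}$.
\end{proof}

\section{Numerical Example}\label{num-sec}

We evaluate the formulas for the degrees $r=s=10$ simulated in \cite{KK}, with $\phi=0.4$. Then $\lambda=12.96$ and $t_*\approx0.81$. A user with $p_a=0.9$ has limiting relative error about $0.32$. Corollary \ref{decisions} bounds the error probability by $0.29$, where the bound of \cite{KOS} is $0.57$. The lifetime constants are $\gamma_-\approx87.3$ and $\gamma_+\approx98.2$. For a large crowd with these degrees, the loss of the sign is therefore far beyond any realistic horizon, and Proposition \ref{lifetime}(ii) is the relevant statement.

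\section{Relation to Power Iteration and Population Dynamics}\label{rel-sec}

The condition $\lambda>1$ and the limiting recursion (\ref{rde}), with its moments, come from the tree analysis of \cite{KOS}. What is new here is their validity for a finite crowd at all times, and the lifetime of the sign. With a single meta-task, the iteration computes powers of one non-backtracking matrix. The spectra of such matrices have a threshold of the same type in related random graph models \cite{BLM,SM}. Those results do not apply to a product of independent matrices, and ours do not apply to a single meta-task.

The system may also be viewed as a streaming power method. Oja's algorithm with constant step size has a comparable phase transition in its limiting overlap \cite{WL}. In crowdsourcing, Bonald and Combes \cite{BC} give a different streaming estimator, which averages agreement rates over the whole past and is consistent. Iteration (\ref{iter}) replaces its weights in every round, which is why its relative error does not vanish.

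Finally, (\ref{iter}) resembles the population dynamics algorithm for solving (\ref{rde}) \cite{OC}. Combining contraction with a finite-time approximation, as in Corollary \ref{decisions}, is a standard route to bounds that are uniform in time \cite{SS}. Here, however, $\mathcal T$ contracts only among laws with a common mean. The corresponding mean in the finite system, $\ip\theta y/N$, is not conserved, and Lemma \ref{drift} and Section \ref{sign-sec} are needed to control it.

\section{Summary}\label{sum-sec}

We analyzed one weight iteration per meta-task for a finite crowd and an unbounded number of meta-tasks. After an observable rescaling, the relative error is bounded uniformly in time and crowd size exactly when $\lambda>1$. Density evolution then gives the limiting error probability at all late times. Without the rescaling, the same accuracy lasts for $n^{\Theta(\log n)}$ meta-tasks and is then lost. The constant in the exponent was found for $r,s\geq3$ and $\phi$ near $1$. For other parameters we have only the bounds $\gamma_-$ and $\gamma_+$, and its exact value remains open.

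\begin{thebibliography}{99}

\bibitem{BBK}
A. B\'ek\'essy, P. B\'ek\'essy and J. Koml\'os. Asymptotic enumeration of regular matrices. {\em Studia Sci. Math. Hungar.} {\bf 7}:343-353, 1972.

\bibitem{BC}
T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.

\bibitem{BLM}
C. Bordenave, M. Lelarge and L. Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. arXiv:1501.06087, 2015.

\bibitem{DS}
P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. {\em Z. Wahrsch. Verw. Gebiete} {\bf 57}:159-179, 1981.

\bibitem{KOS}
D.R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. {\em Operations Research} {\bf 62}(1):1-24, 2014. arXiv:1110.3564.

\bibitem{KK}
G. Kesidis and A. Kurve. A study of unsupervised adaptive crowdsourcing. arXiv:1110.1781, 2011.

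\bibitem{KO}
A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. arXiv:1602.03481, 2016.

\bibitem{OOSY}
J. Ok, S. Oh, J. Shin and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.

\bibitem{OC}
M. Olvera-Cravioto. Convergence of the population dynamics algorithm in the Wasserstein metric. {\em Electron. J. Probab.} {\bf 24}, 2019.

\bibitem{Rosler}
U. R\"osler. A fixed point theorem for distributions. {\em Stochastic Process. Appl.} {\bf 42}:195-214, 1992.

\bibitem{SS}
K. Schuh and I. Souttar. Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems. arXiv:2412.05239, 2024.

\bibitem{SM}
L. Stephan and L. Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408, 2020.

\bibitem{WL}
C. Wang and Y.M. Lu. Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions. arXiv:1609.02191, 2016.

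\end{thebibliography}
\end{document}
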